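# Enforcing Exact Fairness in Large-Scale Recommendation Systems with Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system sees labels only for the items it shows. Equal opportunity must therefore be measured from a small amount of random traffic, and it can be measured only approximately. We prove that it can nevertheless be enforced exactly. Consider any convex class of policies with the uniformly random policy in its relative interior. We construct a learner that reads a fixed number of random-traffic records and whose true positive rates, averaged over the draw of that traffic, are identical across groups under every distribution of preferences. The policies may have slot constraints and may be blind to the sensitive attribute. With $n$ positive records per group, the learner loses $\tilde O(1/(\kappa\sqrt n))$ against the best fair policy, where $\kappa$ measures how far the class can steer the disparities. This rate is optimal up to a logarithmic factor. We also determine, on every instance, the largest value that exactly fair learners can approach. Online, exact fairness in every round has optimal regret $\tilde\Theta(T^{2/3})$.

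## 1 Introduction

Recommendation systems decide which creators reach the users who would enjoy their work. *Ranking-based Equal Opportunity (REO)* [1, 2] asks that a relevant item have the same chance of being recommended, whichever group its creator belongs to. The obstacle is that relevance is never observed for most user–item pairs.

Dong, Jin, Hu and Liu [3] showed that REO cannot be identified from ordinary logs. They also showed that a small stream of uniformly random recommendations, called *random traffic*, estimates it with error of order $n^{-1/2}$. A platform measures a disparity in order to remove it, however, and a correction based on an estimate inherits the error of the estimate. General methods for fair learning accordingly promise only approximate fairness [4, 5, 6]. Their error can favor the same group each time the system is retrained.

We ask whether a system can be **exactly fair without knowing the labels**. Fair policies are usually randomized, and their fairness is evaluated on average over their coin flips [2, 5]. The choice of random traffic is one more coin flip of the platform. We therefore require the whole procedure, including its random traffic, to have equal true positive rates for every possible preference matrix.

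Rank arguments give such a guarantee when the system sees the sensitive attribute and can set thresholds freely [7, 8, 9]. They do not cover general policy classes, where items compete for slots or the attribute is unavailable at serving time. We use determinants in place of ranks. The solution of an estimated linear system is biased, but its product with the determinant is unbiased. The difficulty is to turn this product into a feasible policy on every sample without losing value.

This work connects **fair learning from finite data** with **exact simulation from samples**. Appendix A discusses both.

We make three contributions. First, we give an exactly fair learner for general convex policy classes, whose sample size per group has only polylogarithmic explicit dependence on the number of groups (Theorem 3.2). Second, we characterize the value attainable under exact fairness on every instance, and show that our rate is optimal in $n$ and $\kappa$ up to a logarithmic factor (Theorems 3.3 and 3.4). Third, we determine the regret of exact fairness when labels are revealed only by recommending (Theorem 3.5).

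## 2 Exact Equal Opportunity for Recommendation Systems

Let $X$ be a finite set of request–item pairs, described by the features available at serving time. A **policy** $\pi:X\to[0,1]$ gives the probability of recommending each pair. The allowed policies form a compact convex set $\mathcal P$.

Let $R$ be the recommendation decision, $Y$ the preference label and $S\in\{s_1,\dots,s_K\}$ the sensitive attribute. The attribute need not be a function of $x$. A record with $Y=1$ is a *like*. Write $D_k$ for the law of $x$ given $Y=1$ and $S=s_k$. The **utility** of group $k$ is
$$U_k(\pi)=\mathbb P(R=1\mid Y=1,S=s_k)=\mathbb E_{x\sim D_k}\pi(x).$$
The penalty $\Delta_{\rm REO}=\mathrm{std}(U)/\mathrm{mean}(U)$ vanishes when $U=(U_1,\dots,U_K)$ is a multiple of $\mathbf 1$. More generally, fix a proper subspace $V\subset\mathbb R^K$ containing $\mathbf 1$, and call $\pi$ **fair** if $U(\pi)\in V$. Constant policies are always fair.

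The **value** of a policy is $J(\pi)=\mathbb E_{(x,r)\sim D_0}[r\,\pi(x)]$, where $r\in[-1,1]$. Under REO a fair policy has overall recall $U_1$, so maximizing likes is the case $J=U_1$. An **instance** is a tuple $D=(D_0,\dots,D_K)$, and $\mathrm{OPT}$ is the largest value of a fair policy in $\mathcal P$.

A **learner** receives $n$ independent samples from each $D_k$ and outputs $\hat\pi\in\mathcal P$. Appendix F.1 extracts these samples from uniform random traffic.

**Definition 2.1.** A learner is *exactly fair* if $\bar\pi=\mathbb E\hat\pi$ is fair on every instance.

Here $\bar\pi(x)$ is the probability that the whole procedure recommends $x$. We make one structural assumption.

**Assumption 2.2.** There are a constant policy $u\in\mathcal P$ and a number $\beta\in(0,1]$ such that $u-\beta(\pi-u)\in\mathcal P$ for all $\pi\in\mathcal P$.

Suppose, for example, that each request is shown a fraction $\alpha\le1/2$ of the catalog. Then $u\equiv\alpha$ is random traffic. With $\beta=\alpha/(1-\alpha)$, the reflected policy is random traffic that avoids the items chosen by $\pi$. Our bounds depend on $\beta$ only through $\log(1/\beta)$.

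The next two properties affect accuracy, but not exactness.

**Definition 2.3.** An instance has *complexity at most $d$* if, for every $m$, the empirical version of each of $J,U_1,\dots,U_K$ on $m$ samples has expected uniform error over $\mathcal P$ at most $\sqrt{d/m}$. For $\kappa\in(0,1]$, the instance is *$\kappa$-steerable* if some affine map $z\mapsto\sigma_z$ from $[-1,1]^K$ to $\mathcal P$ satisfies $U(\sigma_z)-\kappa z\in V$ for all $z$.

Mixtures of a VC class have $d=O(\mathrm{VC})$. For REO with two groups, steerability says that one allowed policy has $U_1-U_2\ge2\kappa$ and another has $U_1-U_2\le-2\kappa$. If the groups are visible and can be deboosted separately, a fair policy with common utility $\tau$ gives $\kappa=\tau/2$ for any $K$.

## 3 Enforcement of REO

### 3.1 Fairness without Measurement

**Example 3.1.** A deterministic default strategy has unknown utilities $U_1,U_2$ on two visible groups. Draw one random like from each group, and let $H_k$ indicate whether the strategy recommends the like from group $k$. The *plug-in rule* drops a group when it appears advantaged. The *cross rule* keeps group 1 exactly when $H_2=1$, and keeps group 2 exactly when $H_1=1$. The expected utilities on two instances are as follows.

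| Default strategy | Plug-in rule | Cross rule |
|---|---|---|
| 0.5 / 0.75 | 0.4375 / 0.46875 | 0.375 / 0.375 |
| 0.1 / 0.5 | 0.095 / 0.275 | 0.05 / 0.05 |

The cross rule always gives both groups utility $U_1U_2$, although two labels reveal almost nothing about $\Delta_{\rm REO}$.

The cross rule loses much of the value, and it uses the attribute at serving time. Our main theorem removes both defects.

### 3.2 Exactly Fair Learning from Random Traffic

**Theorem 3.2.** *Let Assumption 2.2 hold. For $d\ge1$ and $n\ge2$, put*
$$\ell=\log(Kn/\beta),\qquad \eta=\sqrt{(d+\ell)/n}.$$
*Algorithm 1 in Appendix C outputs a policy in $\mathcal P$ on every sample. For an absolute constant $C$, it has the following properties.*

1. *It is exactly fair on every instance.*
2. *If the instance has complexity at most $d$, then with probability at least $1-1/n$ the realized vector $U(\hat\pi)$ is within $C\eta$ of $V$ in the maximum norm.*
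3. *If the instance is also $\kappa$-steerable with $\kappa\ge C\sqrt\ell\,\eta$, then*
$$J(\bar\pi)\ge\mathrm{OPT}-C\eta/\kappa.$$

The learner does not need to know $\kappa$. Part 2 is the usual approximate guarantee for the deployed policy, and part 1 says that its remaining disparity has mean exactly zero. If the learner is rerun each day on fresh traffic, the daily gaps between group utilities are bounded martingale differences. Their average therefore tends to zero, even with $n$ fixed and preferences changing between days.

We now outline the construction. A pilot sample reduces fairness to a linear system $b+(I-G)z=0$ with unknown coefficients. The learner solves an estimated system and deploys the solution with probability proportional to its determinant. Otherwise it deploys $u$. Two devices make this valid and nearly lossless:

- **A cyclic system.** Linking $O(\log(Kn))$ independent estimates of $G$ in a cycle brings the determinant within $2/n$ of one on typical samples.
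- **Leave-one-out weights.** These suppress atypical samples. Unlike truncation, they change the expected solution only by a common scalar, which does not affect fairness.

### 3.3 Limits of Exact Fairness

Both Assumption 2.2 and steerability reflect real obstructions.

**Theorem 3.3 (informal).** *Let $\mathcal F$ be the smallest face of $\mathcal P$ containing its constant policies. An exactly fair learner can use only policies in $\mathcal F$. If $\mathcal F$ can steer the disparities of an instance, the best attainable limiting value is that of the best fair policy in $\mathcal F$. Otherwise it is that of the best constant policy. One sequence of learners attains this limit on all instances.*

The formal version is Theorem D.3. The next result shows that the loss in Theorem 3.2 has the right dependence on $n$ and $\kappa$.

**Theorem 3.4.** *There is an REO problem with two groups, three items and one slot, with $d=1$ and $\beta=1/2$, for which the following holds. For all $0<\kappa\le1/32$ and $n\ge\kappa^{-2}$, every exactly fair learner satisfies*
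$$J(\bar\pi)\le\mathrm{OPT}-\frac1{5120\,\kappa\sqrt n}$$
*on some $\kappa$-steerable instance.*

### 3.4 Online Recommendation

Suppose i.i.d. triples $(x_t,S_t,Y_t)$ arrive for $T$ rounds, with $p_k=\mathbb P(Y=1,S=s_k)>0$ for each $k$. The platform chooses $\pi_t\in\mathcal P$ from the past and recommends with probability $\pi_t(x_t)$. Only when it recommends does it observe $(S_t,Y_t)$ and earn a reward $r(Y_t)\in[-1,1]$. Its regret is $\sum_t(\mathrm{OPT}-J(\mathbb E\pi_t))$.

**Theorem 3.5.** *Let Assumption 2.2 hold with $u>0$, and let $V=\mathbb R\mathbf 1$. There is an algorithm for which $\mathbb P(R_t=1\mid Y_t=1,S_t=s_k)$ does not depend on $k$, in every round and on every instance. On $\kappa$-steerable instances of complexity at most $d$, its regret is $O(T^{2/3}\sqrt{\log T})$. The constant depends only on $K,d,\beta,u,\kappa$ and $\min_kp_k$.*

*Conversely, on a family of instances where these parameters are bounded by absolute constants above and below, every algorithm with this fairness property has worst-case regret $\Omega(T^{2/3})$.*

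For comparison, Bechavod et al. [6] require each realized policy to be $T^{-a}$-fair with high probability. They prove that this costs regret $\Omega(T^{2a})$ for $a<1/2$, which approaches linear regret as the tolerance approaches $T^{-1/2}$.

## 4 Conclusion

Missing labels prevent a platform from measuring equal opportunity exactly, but not from providing it exactly. A fixed amount of random traffic suffices, at a nearly optimal cost in value. The exact guarantee averages over that traffic, while each deployed policy is approximately fair. We leave open whether the logarithm in Theorem 3.2 is needed, and whether its joint dependence on $d$ and $\kappa$ is optimal.

## A Related Works

**Fair Learning from Finite Data.** Dong et al. [3] estimate REO under missing labels, and Das et al. [10] give nearly optimal costs for auditing under partial feedback. The learners of [4, 5] handle general classes, with violations of order $n^{-1/2}$. Hou and Zhang [11] meet a positive tolerance with high probability, including for group-blind rules. Xue et al. [12] asymptotically calibrate the probability of meeting such constraints. None of these gives equality at a finite sample size.

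The closest exact results use exchangeability. Group-wise conformal thresholds [7], applied to positive records, equalize true positive rates on average over the sample. Gibbs et al. [9] extend exact coverage to finitely many overlapping groups. Chzhen and Schreuder [8] obtain demographic parity in the same averaged sense. These methods use group membership at prediction time, and they do not keep the output in a prescribed policy class. To our knowledge, Theorem 3.2 is the first exact guarantee for general constrained or group-blind classes. Combining exact fairness in expectation with approximate realized fairness is familiar from fair division [19], where preferences are known.

**Exact Simulation from Samples.** Bernoulli factories [13, 14] turn samples into coins whose bias is an exact function of an unknown mean. Dughmi et al. [15] use them to make mechanisms exactly incentive compatible, which is the closest precedent for our goal. Determinant weights are known to remove inversion bias [16, 17], and cofactor identities underlie exact sampling from unknown Markov chains [18]. We borrow that identity. The cyclic system and the leave-one-out weights are what make it yield a feasible, nearly optimal policy from a fixed sample.

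## B Notation Table

| Notation | Meaning |
|---|---|
| $\mathcal P,\ u,\ \beta$ | Policy class, constant policy, reflection coefficient |
| $U,\ J,\ V$ | Group utilities, value, subspace of fair utility vectors |
| $\hat\pi,\ \bar\pi$ | Output policy and its expectation |
| $\sigma_z,\ \pi_z$ | Steering policies and candidate policies |
| $w,\ \tilde f$ | Weight and weighted mean of one batch |
| $W$ | Product of all batch weights |

Rows of matrices carry the $\ell_1$ norm. Column vectors carry the maximum norm. The norm of a matrix is its largest row norm.

## C The Learning Algorithm

**Leave-one-out weights.** Let $f_1,\dots,f_M$, with $M\ge2$, lie in a finite-dimensional normed space. Write $\bar f$ for their mean and $\bar f_{-i}$ for the mean without $f_i$. For $\lambda>0$, define
$$\varphi_i=\exp\!\big(-\lambda(\|\bar f_{-i}\|-\tfrac18)_+\big),\qquad w=\frac1M\sum_i\varphi_i,\qquad \tilde f=\frac{\sum_i\varphi_if_i}{\sum_i\varphi_i}.\tag{1}$$

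**The cyclic system.** Let $G_1,\dots,G_L$ be $K\times K$ matrices, with $L\ge2$, and let $b\in\mathbb R^K$. Let $F$ be the block matrix with $G_j$ in position $(j+1,j)$ for $j<L$, with $G_L$ in position $(1,L)$, and with zeros elsewhere. Define
$$s=\det(I-F),\qquad (y_1,\dots,y_L)=-\operatorname{adj}(I-F)\,(b,0,\dots,0),\qquad z=\sum_jy_j.\tag{2}$$
These quantities are defined even when $I-F$ is singular.

**Algorithm 1 (Exactly fair learning).** Put
$$L=\lceil\log_2(Kn)\rceil,\qquad m_0=\lfloor n/3\rfloor,\qquad m_1=\lfloor m_0/L\rfloor.$$
If $m_1<2$, return $u$. Otherwise put $\epsilon_i=3\sqrt{(d+\ell)/m_i}$ for $i=0,1$.

From each group's sample take disjoint batches: a pilot batch of size $m_0$, batch $0$ of size $m_0$, and batches $1,\dots,L$ of size $m_1$. Compute $\hat U$ from the pilot batches, and $\hat J$ from $m_0$ samples of $D_0$.

1. **Steering.** Find the largest $\hat\kappa\in[48\epsilon_1,1]$ for which there are affine maps $z\mapsto\sigma_z\in\mathcal P$ and $z\mapsto v_z\in V$ on $[-1,1]^K$ with
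$$\|\hat U(\sigma_z)-v_z-\hat\kappa z\|\le\epsilon_0\quad\text{for all }z\in[-1,1]^K.$$
If there is none, return a constant policy in $\mathcal P$ that maximizes $\hat J$.

2. **Candidates.** Choose $(\pi^*,v^*)\in\mathcal P\times V$ to maximize $\hat J(\pi^*)$ subject to $\|\hat U(\pi^*)-v^*\|\le\epsilon_0$. Put
$$\theta=48\epsilon_0/\hat\kappa\le1,\qquad \pi_z=(1-\theta)\pi^*+\theta\sigma_z,\qquad \tau_z=(1-\theta)v^*+\theta v_z.$$
Extend these maps affinely to $\mathbb R^K$. Define scalars $b_k(x)$ and rows $g_k(x)$ by the identity
$$\frac{\pi_z(x)-\tau_{z,k}}{48\epsilon_0}=b_k(x)+z_k-g_k(x)z\qquad(z\in\mathbb R^K).\tag{3}$$

3. **Weighted means.** Use (1) with $\lambda=80\ell$. Applied to $b_k$ on batch $0$ of group $k$, it gives coordinate $k$ of a vector $\tilde b$. Applied to $g_k$ on batch $j\ge1$ of group $k$, it gives row $k$ of a matrix $G_j$. Let $W\in(0,1]$ be the product of all $K(L+1)$ weights.

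4. **Output.** Compute $(s,z)$ from $G_1,\dots,G_L,\tilde b$ by (2). Return
$$\hat\pi=u+\frac{W}{1+2/n}\,\Phi(s,z),\qquad\text{where }\ \Phi(s,z)=s(\pi_0-u)+(\pi_z-\pi_0).$$

The map $\Phi$ is linear. Steps 1 and 2 are convex programs, and they are linear programs when $\mathcal P$ is given by linear inequalities. Steps 3 and 4 take polynomially many real-number operations in $K$ and $n$.

## D Deferred Proofs

### D.1 Two Lemmas

**Lemma D.1.** *The quantities in (1) have the following properties.*

*(a) If the $f_i$ are bounded and i.i.d. with mean $\mu$, then $\mathbb E[w\tilde f]=\mathbb E[w]\,\mu$.*

*Suppose now that the $f_i$ are arbitrary points in a set of diameter $\rho$, where $\rho/M\le1/16$ and $\lambda\rho^2/M\le1/16$.*

*(b) If $\|\bar f\|\le1/16$, then $w=1$ and $\tilde f=\bar f$.*

*(c) If $\|\tilde f\|>1/2$, then $w\le e^{-\lambda/8}$.*

*Proof.* We have $w\tilde f=M^{-1}\sum_i\varphi_if_i$, and $\varphi_i$ is independent of $f_i$. This gives (a).

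The identity $\bar f-\bar f_{-i}=(f_i-\bar f_{-i})/M$ gives $\|\bar f_{-i}-\bar f\|\le\rho/M\le1/16$. Under the hypothesis of (b), every $\varphi_i$ therefore equals one.

The same estimate gives $\varphi_i/\varphi_j\ge e^{-2\lambda\rho/M}$ for all $i,j$. So the normalized weights are within total variation distance $2\lambda\rho/M$ of the uniform weights, and
$$\|\tilde f-\bar f\|\le2\lambda\rho^2/M\le1/8.$$
If $\|\tilde f\|>1/2$, then $\|\bar f\|>3/8$, and hence $\|\bar f_{-i}\|>1/4$ for every $i$. This gives (c). ∎

**Lemma D.2.** *The quantities in (2) have the following properties.*

*(a) The pair $(s,z)$ is affine separately in each row of each $G_j$ and in each coordinate of $b$.*

*(b) If $G_1=\dots=G_L=G$, then $sb+(I-G)z=0$.*

*Suppose now that $n\ge3$ and $2^L\ge Kn$.*

*(c) If $\|b\|\le1/2$ and all rows have norm at most $1/2$, then $|s-1|\le2/n$ and $\|z\|\le s$.*

*(d) If $\|b\|\le n$, all rows have norm at most $n$, and exactly $h$ of the $KL$ rows have norm above $1/2$, then*
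$$\max(|s|,\|z\|)\le4KLn(3n)^h.$$

*Proof.* The determinant and the entries of the adjugate are signed minors of $I-F$, so they are affine in each row. Also, $z$ is linear in $b$ and $s$ does not depend on $b$. This gives (a).

The identity $(I-F)\operatorname{adj}(I-F)=sI$ gives
$$y_1=G_Ly_L-sb,\qquad y_{j+1}=G_jy_j\quad(j<L).\tag{4}$$
Summing these equations gives (b).

Block elimination gives $s=\det(I-G_L\cdots G_1)$. Under the hypothesis of (c), every eigenvalue of $G_L\cdots G_1$ has modulus at most $2^{-L}$. Hence
$$|s-1|\le(1+2^{-L})^K-1\le2/n.$$
In particular $s>0$. Taking norms in (4) and summing gives $\sum_j\|y_j\|\le\frac12\sum_j\|y_j\|+s/2$. So $\|z\|\le s$.

For (d), write $F=F_0+F_1$, where $F_1$ consists of the $h$ large rows. Then $\|(I-F_0)^{-1}\|\le2$, and the preceding argument gives $|\det(I-F_0)|\le2$. Factor
$$I-F=H(I-F_0),\qquad H=I-F_1(I-F_0)^{-1}.$$
The matrix $H$ has $h$ rows of norm at most $3n$, and its other rows are coordinate vectors. By Hadamard's inequality, every minor of $H$ has modulus at most $(3n)^h$. Thus $|s|\le2(3n)^h$.

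Finally, $\operatorname{adj}(I-F)=\operatorname{adj}(I-F_0)\operatorname{adj}(H)$ and $\|\operatorname{adj}(I-F_0)\|\le4$. Hence $\|y_j\|\le4Kn(3n)^h$ for each $j$, which gives (d). ∎

### D.2 Proof of Theorem 3.2

An early return is a constant policy, so it is feasible and fair. Whether it occurs depends only on the pilot data. In Steps 1–3 below, fix any pilot data for which it does not occur. Then $n\ge12$.

**Step 1: deterministic bounds.** For probability measures $Q,Q'$ on $X$, put
$$\|Q-Q'\|_{\mathcal P}=\sup_{\pi\in\mathcal P}|Q\pi-Q'\pi|\le1.$$
From (3) and $\theta\hat\kappa=48\epsilon_0$, we obtain
$$b_k=\frac{\pi_0-\tau_{0,k}}{48\epsilon_0},\qquad g_kz=z_k-\frac{(\sigma_z-v_{z,k})-(\sigma_{-z}-v_{-z,k})}{2\hat\kappa}.$$
The constraints in the first two steps of the algorithm show that the pilot means of $b_k$ and $g_k$ have norm at most $1/48$. Since $\hat\kappa\ge48\epsilon_1$, maximizing over $z\in[-1,1]^K$ also gives
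$$|Qb_k-Q'b_k|\le\frac{\|Q-Q'\|_{\mathcal P}}{48\epsilon_0},\qquad \|Qg_k-Q'g_k\|\le\frac{\|Q-Q'\|_{\mathcal P}}{48\epsilon_1}.\tag{5}$$

Apply (5) to point masses. The function evaluated on a batch of size $M$ has a range of diameter
$$\rho\le\frac{\sqrt M}{144\sqrt{d+\ell}}.$$
So the hypotheses of Lemma D.1(b) and (c) hold with $\lambda=80\ell$. Moreover, every value of the function, and therefore every weighted mean, has norm at most $\rho+1/48\le n$.

**Step 2: the output is always feasible.** Call a batch *large* if its weighted mean has norm above $1/2$.

If no batch is large, Lemma D.2(c) gives $\|z\|\le s\le1+2/n$ and $s>0$. Then $\Phi(s,z)=s(\pi_{z/s}-u)$, so $\hat\pi$ is a convex combination of $u$ and $\pi_{z/s}\in\mathcal P$.

Suppose instead that $h'\ge1$ batches are large. Lemma D.1(c) gives $W\le e^{-10\ell h'}$. Lemma D.2(d), with $h\le h'$ and $L\le Kn$, gives
$$W\max(|s|,\|z\|)\le4KLn\,(3ne^{-10\ell})^{h'}\le12KLn^2\Big(\frac{\beta}{Kn}\Big)^{10}\le\frac\beta n=:\xi.$$
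Write $(s',z')=W(s,z)$. Then
$$\Phi(s',z')=\xi(\pi_{z'/\xi}-u)-(\xi-s')(\pi_0-u),\qquad 0\le\xi-s'\le2\xi.$$
The convex set $\mathcal Q=\mathcal P-u$ contains $0$ and satisfies $-\beta\mathcal Q\subset\mathcal Q$. Therefore
$$\Phi(s',z')\in(\xi+2\xi/\beta)\,\mathcal Q\subset(3/n)\,\mathcal Q\subset\mathcal Q,$$
and again $\hat\pi\in\mathcal P$.

**Step 3: exactness.** Let $b$ have coordinates $D_kb_k$, and let $G$ have rows $D_kg_k$. Integrating (3) gives
$$U(\pi_z)=\tau_z+48\epsilon_0\big(b+(I-G)z\big)\qquad(z\in\mathbb R^K).\tag{6}$$
Both $\tau_z$ and $U(u)$ lie in $V$. Hence, for every $(s,z)$,
$$U(\Phi(s,z))-48\epsilon_0\big(sb+(I-G)z\big)\in V.\tag{7}$$

By Lemma D.1(a), each batch satisfies $\mathbb E[wA(\tilde f)]=\mathbb E[w]A(\mu)$ for every affine map $A$. The batches are independent, and by Lemma D.2(a) the pair $(s,z)$ is affine in each weighted mean. Integrating out one batch at a time gives
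$$\mathbb E[W(s,z)]=\mathbb E[W]\,(\bar s,\bar z),$$
where $(\bar s,\bar z)$ is (2) evaluated at the true $b$ and at $G_1=\dots=G_L=G$.

Lemma D.2(b) gives $\bar sb+(I-G)\bar z=0$. By (7) and the linearity of $\Phi$, the expected output given the pilot data is fair. Averaging over the pilot data proves part 1. This argument uses neither the accuracy of the pilot nor the invertibility of $I-G$.

**Step 4: realized fairness.** Assume complexity at most $d$ and $m_1\ge2$. By the bounded differences inequality, the uniform error of a batch of size $M$ exceeds $\sqrt{d/M}+\sqrt{8\ell/M}$ with probability at most $e^{-4\ell}$. This threshold is at most $3\sqrt{(d+\ell)/M}$.

There are at most $K(L+3)$ batches, including the pilot batches. So the event $\mathcal E$ that every batch of size $m_i$ has uniform error at most $\epsilon_i$ has probability at least $1-1/n$.

Suppose that $\mathcal E$ holds and there is no early return. By (5) and the bound on the pilot means,
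$$\|b\|\le1/24,\qquad\|G\|\le1/24,\tag{8}$$
and every unweighted batch mean has norm at most $3/48=1/16$. Lemmas D.1(b) and D.2(c) now give $W=1$ and
$$\hat\pi=(1-a)u+a\,\pi_{z^\circ},\qquad 1-4/n\le a\le1,\qquad\|z^\circ\|\le1.\tag{9}$$
By (6) and (8), $U(\hat\pi)$ is within $52\epsilon_0=O(\eta)$ of $V$. This proves part 2.

**Step 5: value.** For large enough $C$, the condition $1\ge\kappa\ge C\sqrt\ell\,\eta$ implies $m_1\ge2$ and $\kappa\ge48\epsilon_1$, because $L\le3\ell$.

On $\mathcal E$, the true steering map is feasible in step 1 of the algorithm, with $v_z=U(\sigma_z)-\kappa z$. So there is no early return, and $\hat\kappa\ge\kappa$. An optimal fair policy is feasible in step 2, so $J(\pi^*)\ge\mathrm{OPT}-2\epsilon_0$.

Since $|J|\le1$ on $\mathcal P$, (9) gives $J(\hat\pi)\ge J(\pi^*)-2\theta-8/n$ on $\mathcal E$. Off $\mathcal E$, the loss is at most $2$. Hence
$$J(\bar\pi)\ge\mathrm{OPT}-2\epsilon_0-96\epsilon_0/\kappa-10/n.$$
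This proves part 3. ∎

### D.3 The Attainable Value

In this subsection we drop Assumption 2.2 and suppose only that $\mathcal P$ contains a constant policy. Let $u$ be the midpoint of its segment of constant policies, and let $\mathcal F$ be the smallest face of $\mathcal P$ containing $u$. Then $\mathcal F$ contains that segment and has $u$ in its relative interior.

Call an instance *regular* if $V+\operatorname{span}U(\mathcal F)=\mathbb R^K$. For a regular instance, let $\mathrm{OPT}^\circ$ be the largest value of a fair policy in $\mathcal F$. Otherwise, let it be the largest value of a constant policy in $\mathcal P$.

**Theorem D.3 (formal version of Theorem 3.3).** *Every exactly fair learner satisfies $J(\bar\pi)\le\mathrm{OPT}^\circ$ on every instance. This holds even for randomized learners that sample adaptively and halt almost surely. Conversely, Algorithm 1 applied to $\mathcal F$ with $d=|X|$ satisfies $J(\bar\pi)\to\mathrm{OPT}^\circ$ on every instance as $n\to\infty$.*

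*Proof.* Fix $D_0$.

*Outputs lie in $\mathcal F$.* Suppose that on all instances the output lies almost surely in a face $\mathcal F'\supsetneq\mathcal F$. The line of constant functions misses the relative interior of $\mathcal F'$. An affine set disjoint from a relatively open convex set lies in a hyperplane that has the convex set strictly on one side [20, Theorem 11.2]. So there is a signed measure $\nu$ of total mass zero with $\nu\pi>0$ on that relative interior, and $\nu\pi\ge0$ on $\mathcal F'$.

Choose a nonzero $\omega\perp V$, and note that $\sum_k\omega_k=0$. For small $c>0$, the measures $D_k=\mathrm{Unif}(X)+c\,\omega_k\nu$ are probability measures with full support. On this instance, exact fairness gives
$$0=\langle\omega,U(\bar\pi)\rangle=c\|\omega\|_2^2\;\mathbb E[\nu\hat\pi].$$
Thus $\nu\hat\pi=0$ almost surely.

Every finite sequence of group samples has positive probability on this instance, so $\nu\hat\pi=0$ almost surely on all instances. The output therefore lies in $\mathcal F'\cap\{\nu=0\}$. This is a face of smaller dimension that contains $u$, and hence contains $\mathcal F$. Starting from $\mathcal P$ and repeating the argument proves the claim. It also proves the upper bound on regular instances.

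*Irregular instances force a constant policy.* On such an instance, choose a nonzero $\omega$ orthogonal to both $V$ and $U(\mathcal F)$. Fix $k$ with $\omega_k\ne0$, and fix $x\in X$. Replace $D_k$ by $(1-\delta)D_k+\delta\,\mathbb 1_x$, and let $\bar\pi_\delta\in\mathcal F$ be the resulting expected output. With $U$ still denoting the original utilities, exact fairness gives
$$0=\langle\omega,U(\bar\pi_\delta)\rangle+\delta\omega_k\big(\bar\pi_\delta(x)-U_k(\bar\pi_\delta)\big).$$
The first term vanishes, so $\bar\pi_\delta(x)=U_k(\bar\pi_\delta)$ for every $\delta\in(0,1)$.

The first $M$ samples from group $k$ in the two instances can be coupled to agree with probability at least $1-M\delta$. Since the learner halts almost surely, $\bar\pi_\delta\to\bar\pi$ as $\delta\to0$. Therefore $\bar\pi(x)=U_k(\bar\pi)$ for every $x$, and $\bar\pi$ is constant.

*Attainment.* Assumption 2.2 holds for $\mathcal F$, because $\mathcal F$ is compact and $u$ is in its relative interior. By Cauchy–Schwarz, every instance has complexity at most $|X|$.

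On a regular instance, choose a linear map $\Lambda:\mathbb R^K\to\operatorname{span}(\mathcal F-u)$ with $U(\Lambda z)-z\in V$. For small $\kappa$, the map $\sigma_z=u+\kappa\Lambda z$ takes values in $\mathcal F$, so Theorem 3.2 applies.

On an irregular instance, the algorithm returns in step 1 whenever $\mathcal E$ holds. Otherwise (8) would make $I-G$ invertible, and (6) would imply regularity. The returned constant policy is then within $2\epsilon_0$ of the best one. ∎

### D.4 Proof of Theorem 3.4

Let $X=\{0,+,-\}$, let $\mathcal P$ be the probability simplex on $X$, and let $u\equiv1/3$. Assumption 2.2 holds with $\beta=1/2$. Put $g=4\kappa$. For $0\le a\le g/4$, define
$$D_1^a=\big(\tfrac12+2a,\ \tfrac14+g-a,\ \tfrac14-g-a\big),\qquad D_2=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad J=U_2.$$
The uniform empirical error is at most the Euclidean error of the frequencies, so $d=1$.

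Writing $\mu=\pi(+)+\pi(-)$, we have
$$J(\pi)=\tfrac12-\tfrac\mu4,\qquad U_1(\pi)-U_2(\pi)=a(2-3\mu)+g\big(\pi(+)-\pi(-)\big).$$
On the edge $\mu=1$, the gap takes every value in $[-g/2,g/2]$. So each instance is $\kappa$-steerable. The smallest $\mu$ of a fair policy is $2a/(g+3a)$, which lies between $a/g$ and $2a/g$.

Let $M(a)$ be the expected $\mu$ of the learner's output. Suppose its loss is at most $\varepsilon$ on the three instances with parameters $0,a,2a$, where $a=1/(20\sqrt n)\le g/8$. Then
$$M(0)\le4\varepsilon,\qquad M(a)\ge a/g,\qquad M(2a)\le4a/g+4\varepsilon.$$

For each $x$ we have $|D_1^a(x)-D_1^0(x)|\le10a\,D_1^a(x)$. Since the family is affine in its parameter,
$$D_1^0(x)D_1^{2a}(x)\ge(1-100a^2)D_1^a(x)^2\ge e^{-200a^2}D_1^a(x)^2.$$
Multiply this inequality over the $n$ samples of group 1. All other samples have the same law in the three instances. Since $\mu\ge0$, Cauchy–Schwarz gives
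$$M(a)^2\le e^{200na^2}M(0)M(2a)\le2M(0)M(2a).$$
Thus $(a/g)^2\le32\varepsilon(a/g+\varepsilon)$. This forces $\varepsilon\ge a/(64g)=1/(5120\kappa\sqrt n)$. ∎

### D.5 Proof of Theorem 3.5

The policy $\pi_t$ is independent of the arrival in round $t$. The stated fairness property therefore says that $\bar\pi_t=\mathbb E\pi_t$ is fair.

*Upper bound.* Play $u$ for $\lceil T^{2/3}\rceil$ rounds. Divide the revealed records as in Appendix F.1, run Algorithm 1, and play its output thereafter. Every round is exactly fair.

By Chernoff's bound, $n\ge cT^{2/3}$ except with probability at most $(K+1)e^{-cT^{2/3}}$, where $c>0$ depends on $u\min_kp_k$. For large $T$, Theorem 3.2 then bounds the regret of each later round by $O(T^{-1/3}\sqrt{\log T})$. Each initial round has regret at most $2$.

*Lower bound.* Take four equally likely types $1,1',2,2'$. The first two form group 1 and the last two form group 2. Their like probabilities are
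$$\tfrac34,\qquad\tfrac{1+\delta}4,\qquad\tfrac14,\qquad\tfrac1{12},\qquad\text{where }|\delta|\le\tfrac12.$$
Let $\mathcal P=[0,1]^4$ and $r=2Y-1$. We may take $u=1/2$, $\beta=1$, $\kappa=1/2$ and $d=4$, and we have $p_k\ge1/12$.

Fairness means
$$\frac{3\pi(1)+(1+\delta)\pi(1')}{4+\delta}=\frac{3\pi(2)+\pi(2')}4.$$
Eliminating $\pi(2)$ shows that every fair policy satisfies
$$4J(\pi)=\frac{\delta}{2(4+\delta)}\pi(1)-\Big(\frac{1-\delta}2+\frac{2(1+\delta)}{3(4+\delta)}\Big)\pi(1')-\frac23\pi(2').$$
For positive $\delta$, the optimum has $\pi(1)=1$, $\pi(2)=4/(4+\delta)$ and $\pi(1')=\pi(2')=0$. For negative $\delta$, the optimum is the zero policy.

Let $T\ge8$, and compare the instances with parameters $\pm\delta$, where $\delta=T^{-1/3}$. Their regrets satisfy
$$\mathrm{Reg}_+\ge\sum_t\Big[\frac\delta{36}\big(1-\bar\pi_t^+(1)\big)+\frac1{16}\bar\pi^+_t(1')\Big],\qquad \mathrm{Reg}_-\ge\sum_t\frac\delta{36}\bar\pi^-_t(1).$$

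Only labels of type $1'$ distinguish the two instances, and each contributes Kullback–Leibler divergence at most $3\delta^2$. By the chain rule, the divergence between the transcripts satisfies
$$\mathrm{KL}\le\tfrac34\delta^2\sum_t\bar\pi^+_t(1')\le12\delta^2\,\mathrm{Reg}_+.$$
The Bretagnolle–Huber inequality states that $\mathbb E_+[1-f]+\mathbb E_-[f]\ge\frac12e^{-\mathrm{KL}}$ for every $[0,1]$-valued statistic $f$. Applying it to each $\pi_t(1)$ gives
$$\mathrm{Reg}_++\mathrm{Reg}_-\ge\frac{\delta T}{72}\,e^{-12\delta^2\mathrm{Reg}_+}.$$
So either $\mathrm{Reg}_+\ge T^{2/3}/12$, or the two regrets sum to at least $T^{2/3}/(72e)$. ∎

## E Discussions on Other Fairness Metrics

Theorems 3.2 and D.3 hold for arbitrary laws $D_k$ and any proper subspace $V$ containing $\mathbf 1$. They therefore cover the following notions and their combinations.

- **Statistical parity.** Let $D_k$ be the law of $x$ given $S=s_k$.
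- **Equalized odds.** Use the $2K$ laws of $x$ given $(Y,S)$, and let $V$ require equality across groups for each label.
- **Equal opportunity at every rank.** Add the position to $X$, use one law for each group and position, and let $V$ require equality across groups at each position.

## F Further Discussions on Random Traffic

### F.1 From Uniform Traffic to Group Samples

Suppose random traffic yields i.i.d. records $(x,Y,S)$. For a fixed preference matrix, this means drawing pairs uniformly with replacement. Flip a fair coin for each record. On heads, offer it to the sample for $D_0$. On tails, offer it to the sample of its own group. A sample accepts a record if the record meets its conditioning event, such as $Y=1$ and $S=s_k$.

Given these assignments, the accepted records are independent and have the required laws. Let $n$ be the smallest sample size, and return $u$ if $n<2$. Theorem 3.2 holds conditionally on the assignments. Exact fairness therefore holds for any fixed total volume of traffic.

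### F.2 Overlapping Groups

Suppose each like belongs to at most $h$ groups. Assign it to at most one of them, choosing each with probability $1/h$. The samples again have laws $D_k$, at a cost of a factor $h$ in traffic. Some cost is unavoidable: with heavily overlapping groups, the total number of records must grow linearly in $K$.

**Proposition F.1.** *Suppose a learner sees only $n\le K-2$ i.i.d. likes, each with its set of groups. If it is exactly fair for REO under every law that gives all groups positive mass, then $\bar\pi$ is always constant.*

*Proof.* Fix any $n$ possible records, and add one record that belongs to all groups. Under any law with exactly this support, $D_1,\dots,D_K$ lie in the span of at most $K-1$ point masses. So $\sum_k\omega_kD_k=0$ for some nonzero $\omega$, and taking total masses gives $\omega\perp\mathbf 1$.

Adding mass to a record that belongs only to group $k$ changes only $D_k$. The perturbation argument of Theorem D.3 therefore shows that $\bar\pi$ is constant under every law with the chosen support.

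Now $\bar\pi(x)-\bar\pi(x')$ is a homogeneous polynomial of degree $n$ in the record probabilities. We have shown that its restriction to any $n$ of the variables vanishes identically. Each monomial involves at most $n$ variables, so the polynomial is zero. ∎
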